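# Horizon-Free Reinforcement Learning with Compatible Function Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study discounted Markov decision processes in which the advantage function of every stationary policy is linear in $m$ centered features. This is the condition that makes the regression step of the natural policy gradient method exact. We show that the number of episodes needed to learn then depends only polylogarithmically on the effective horizon $H=1/(1-\gamma)$. With values normalized to $[0,1]$, we obtain regret $\tilde O(m^{3.5}\sqrt T+m^{14})$ over $T$ episodes, without a restart distribution, a concentrability coefficient or a model of the value function. For costs in $[0,1]$, the resulting sample complexity is $\tilde O(\mathrm{poly}(m)H^3/\epsilon^2)$, which is optimal in $H$ and $\epsilon$. For control-affine transitions, which include linear MDPs, the regret improves to $\tilde O(m\sqrt T+m^{6.5})$, and the leading term $m^2H^3/\epsilon^2$ of the sample complexity is minimax optimal. These are statistical results, and we do not claim polynomial running time.

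**Keywords:** discounted Markov decision process, compatible function approximation, horizon-free regret, exploration, sample complexity.

## 1 Introduction

The natural policy gradient (NPG) method (Kakade, 2001) updates a policy by regressing its advantage function on its score. For log-linear policies, the score is a centered feature vector. The global theory of NPG assumes that this regression fits well, a condition known as *compatible function approximation* (Sutton et al., 2000; Agarwal et al., 2021). The condition constrains only differences between actions at the same state, so the value function can be arbitrarily complicated. The variant Q-NPG makes the stronger requirement that the Q-function itself be linear.

The known sample complexities grow quickly with the horizon $H$. Agarwal et al. (2021) give a bound of order $H^{11}/\epsilon^6$. Yuan, Du, Gower, Lazaric and Xiao (2023) improve it to $H^7/\epsilon^2$ for Q-NPG and $H^5/\epsilon^2$ for NPG. These bounds need restarts from an exploratory distribution, and they suppress coverage coefficients. When all policies have linear Q-functions, the coverage assumptions can be removed. The exponent of $H$ is then $6$ with a simulator (Weisz et al., 2022) and $11$ without one (Weisz et al., 2023, in finite horizon).

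By contrast, estimating the value of one fixed policy takes $H^2/\epsilon^2$ rollouts, or $H^3/\epsilon^2$ transitions. This suggests two questions. Does a long horizon make policy optimization harder than policy evaluation? Does the answer depend on whether the features fit the Q-function or only the advantage?

We answer both in the negative when the fit holds for all stationary policies. The optimal exponent of $H$ is $3$ under either assumption, at every accuracy, and it is attained without restarts or a simulator.

### 1.1 Outline and Contributions

Section 2 fixes notation. Section 3 states the approximation assumption and describes an algorithm based on sums over whole episodes.

Section 4 contains the main result, a regret bound polynomial in $m$ and polylogarithmic in $H$, including its lower-order term (Theorem 1). To our knowledge, no such bound was known even for linear Q-functions with a simulator. Section 4.2 converts it into a sample complexity.

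Section 5 treats control-affine transitions, where we also obtain the optimal power of $m$ (Theorem 2 and Corollary 2). It includes the matching lower bound (Theorem 3). Section 6 compares our techniques with earlier work. All proofs are in the appendices.

## 2 Preliminaries on Markov Decision Processes

An MDP consists of finite sets $\mathcal S$ and $\mathcal A$, a transition kernel $\mathcal P$, a cost $c\ge0$, a discount factor $\gamma\in[0,1)$ and an initial distribution $\rho$. Let $H=1/(1-\gamma)$. For a stationary policy $\pi$, let $V_s(\pi)$, $Q_{s,a}(\pi)$ and $A_{s,a}(\pi)=Q_{s,a}(\pi)-V_s(\pi)$ be its value, Q-function and advantage. We minimize $V_\rho(\pi)=\sum_s\rho_sV_s(\pi)$. For $U:\mathcal S\to\mathbb R$, write $\mathcal PU(s,a)=\sum_{s'}\mathcal P(s'\mid s,a)U(s')$.

Fix a deterministic optimal policy $\pi^*$, with functions $V^*$, $Q^*$ and $A^*\ge0$.

**Normalization.** Unless stated otherwise, we assume
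$$V_s(\pi)\le1\quad\text{for all }s\text{ and }\pi. \tag{1}$$
Then $c$, $A^*$ and all Q-functions take values in $[0,1]$. An arbitrary cost in $[0,1]$ satisfies (1) after division by $H$.

**Episodes.** An episode starts at $s_0\sim\rho$ and ends after each step with probability $1-\gamma$. Its length $L$ has mean $H$. For a function $f$ of the state and action, define
$$X(f)=\sum_{t<L}f(s_t,a_t),\qquad J_\pi(f)=\mathbb E_\pi X(f).$$
Here $\pi$ may depend on the history. In particular, $V_\rho(\pi)=J_\pi(c)$.

The learner knows $\gamma$ and a feature map $\phi_{s,a}\in\mathbb R^m$. It observes the states, actions and costs of the episodes it runs. If episode $k$ uses $\pi^{(k)}$, the regret is
$$\mathrm{Reg}(T)=\sum_{k=1}^T\bigl(V_\rho(\pi^{(k)})-V^*_\rho\bigr).$$
The notation $\tilde O$ hides powers of logarithms of $m$, $H$, $T$, $1/\epsilon$ and $1/\delta$. No bound depends on $|\mathcal S|$ or $|\mathcal A|$.

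**Policy parametrization.** The log-linear policy with parameter $\theta$ is $\pi_{s,a}(\theta)\propto\exp(\phi_{s,a}^\top\theta)$. For $w\in\mathbb R^m$, define
$$g_w(s,a)=\max_{a'}(\phi_{s,a}-\phi_{s,a'})^\top w,\qquad r_w(s)=\max_a g_w(s,a),\qquad \|w\|=\max_s r_w(s).$$
Each $w\mapsto r_w(s)$ is a seminorm, and $|g_w-g_{w'}|\le\|w-w'\|$. By restricting to the span of the feature differences, we may assume that $\|\cdot\|$ is a norm. Let $\mathcal B$ be its unit ball.

Let $\pi_w$ choose uniformly among the actions with $g_w(s,a)=0$. It is the limit of $\pi(-tw)$ as $t\to\infty$. Our algorithm runs only these policies.

## 3 Learning with Compatible Function Approximation

**Assumption 1 (Compatible approximation).** For every stationary policy $\pi$, there is $w(\pi)\in\mathbb R^m$ such that
$$\Bigl|A_{s,a}(\pi)-\Bigl(\phi_{s,a}-\sum_{a'}\pi_{s,a'}\phi_{s,a'}\Bigr)^{\!\top}w(\pi)\Bigr|\le\zeta\qquad\text{for all }s,a.$$

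The left side is the residual of the NPG regression. If every Q-function is linear up to error $\zeta/2$, then Assumption 1 holds. Our upper bounds therefore also cover the Q-NPG version of the assumption, known as linear $q^\pi$-realizability.

### 3.1 Formulation as a Regression on Whole Episodes

The performance difference lemma gives
$$J_\pi(c-A^*)=V^*_\rho\qquad\text{for every policy }\pi. \tag{2}$$
By Assumption 1, $A^*$ is close to $g_{w^*}$ for some $w^*\in\mathcal B$. A guess $(w,v)$ for $(w^*,V^*_\rho)$ can therefore be checked against the episodes of any policy. Since $X(g_w)=0$ under $\pi_w$, the guess predicts that $\pi_w$ has value $v$.

The algorithm maintains a set $\mathcal W\subseteq\mathcal B$ and works in *phases* of $D$ *rounds*. Rounds are numbered $1,\dots,D$ within each phase. Round $i$ runs one policy $\pi_i$ for $N_i$ episodes, and $\hat J_i(f)$ is the average of $X(f)$ over them. We use a logarithmic factor $\iota$ and a decreasing tolerance $\beta(n)$, and write $\beta_i=\beta(N_i)$. Appendix B specifies all parameters.

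**Optimistic choice.** Round $j$ picks $(w_j,v_j)$ minimizing $v$ over the pairs $(w,v)\in\mathcal W\times[0,1]$ that satisfy
$$X(g_w)\le\iota\quad\text{on every episode of rounds }i<j, \tag{3}$$
$$\sum_{i<j}\beta_i^{-2}\bigl(\hat J_i(c-g_w)-v\bigr)^2\le\frac1{64}. \tag{4}$$
Write $g_j=g_{w_j}$ and $\pi_j=\pi_{w_j}$. The round is *completed* after the first $n$ for which the average of $X(c)$ over its $n$ episodes exceeds $v_j+\beta(n)$.

**Rank test.** At a state where all actions are nearly optimal, Assumption 1 says little about how often different policies visit that state. Wrong guesses can exploit such states. We remove them with a test at the end of each phase.

For $u_1,\dots,u_m\in\mathcal B$ and a small threshold $\alpha$, define the state weight
$$h[u_1;u_2,\dots,u_m](s)=\frac{(r_{u_1}(s)-\alpha)_+}{\alpha+\sum_{l=1}^m(r_{u_l}(s)-\alpha)_+}. \tag{5}$$
A vector $w$ *passes* if, for every weight $h=h[w;u_2,\dots,u_m]$, there are $x_1,\dots,x_D,y_1,\dots,y_D\in\mathbb R^{2m+1}$ of Euclidean norm at most $R$ such that
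$$\sum_{i\le j}\beta_i^{-2}\bigl(\hat J_i(hg_j)-\langle x_i,y_j\rangle\bigr)^2\le\frac1{(16m)^2}\qquad\text{for all }j\le D. \tag{6}$$
In words, the data must have low rank on the states where $w$ says that actions matter. Vectors that fail are deleted from $\mathcal W$.

## 4 Analysis with General Transitions

### 4.1 Horizon-Free Regret

**Theorem 1.** Fix $T\ge1$ and $\delta\in(0,1)$. Suppose that (1) holds and that Assumption 1 holds with $\zeta\le1/(8H^3T)$. With probability at least $1-\delta$, Variant I of Algorithm 1 satisfies
$$\mathrm{Reg}(T)\le4\,\iota^{4.5}m^{3.5}\sqrt T+\iota^{10.5}m^{14},\qquad \iota=O\bigl(\log(2mHT/\delta)\bigr).$$

We compare this with the two closest results.

- Weisz et al. (2023) prove that online learning is sample-efficient when all Q-functions are linear. Their finite-horizon bound has degree $11$ in $H$, and their algorithm fits Q-functions. Theorem 1 needs only linear advantages.
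- Zhang et al. (2024) obtain horizon-free regret $\tilde O(m^{5.5}\sqrt T+m^{6.5})$ for time-homogeneous, finite-horizon linear MDPs. Theorem 1 concerns the discounted problem and does not assume that the transitions are linear.

### 4.2 Sample Complexity

We now return to the usual scale, in which values can be as large as $H$.

**Corollary 1.** Let $c\in[0,1]$ and $\epsilon\in(0,H]$, and let Assumption 1 hold with $\zeta=0$. Run Variant I on the cost $c/H$ for a suitable
$$T=\tilde O\bigl(m^7H^2/\epsilon^2+m^{14}H/\epsilon\bigr)$$
episodes, and return the policy of the longest round. With probability at least $1-\delta$, this policy is $\epsilon$-optimal and the number of observed transitions is
$$\tilde O\left(\frac{m^7}{(1-\gamma)^3\epsilon^2}+\frac{m^{14}}{(1-\gamma)^2\epsilon}\right).$$
The same conclusion holds for $\zeta\le1/(8H^2T)$.

Since $\epsilon\le H$, the bound is $\tilde O(\mathrm{poly}(m)H^3/\epsilon^2)$ at every accuracy. By continuity, the output $\pi_w$ can be replaced by a log-linear policy $\pi(-tw)$ at arbitrarily small loss.

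## 5 Analysis with Control-Affine Transitions

**Assumption 2 (Control-affine transitions).** There is $\mu:\mathcal S\to\mathbb R^m$ such that
$$\mathcal P(s'\mid s,a)-\mathcal P(s'\mid s,a')=(\phi_{s,a}-\phi_{s,a'})^\top\mu(s')\qquad\text{for all }s,a,a',s'.$$

Linear MDPs (Jin et al., 2020) satisfy Assumptions 1 and 2 with $\zeta=0$. So does any MDP of the form
$$\mathcal P(s'\mid s,a)=\mathcal P_0(s'\mid s)+\phi_{s,a}^\top\mu(s'),\qquad c(s,a)=c_0(s)+\phi_{s,a}^\top\xi,$$
with unrestricted $\mathcal P_0$ and $c_0$. Its Q-functions need not be linear.

Under Assumption 2, a single short phase suffices and the rank test is not needed.

**Theorem 2.** In the setting of Theorem 1, suppose that Assumption 2 also holds. With probability at least $1-\delta$, Variant II of Algorithm 1 satisfies
$$\mathrm{Reg}(T)\le4\,\iota^4m\sqrt T+\iota^{9.5}m^{6.5}.$$

### 5.1 Sample Complexity and a Matching Lower Bound

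**Corollary 2.** Let $c\in[0,1]$ and $\epsilon\in(0,H]$, and let Assumptions 1 and 2 hold with $\zeta=0$. With probability at least $1-\delta$, Variant II, used as in Corollary 1, returns an $\epsilon$-optimal policy after
$$\tilde O\left(\frac{m^2}{(1-\gamma)^3\epsilon^2}+\frac{m^{6.5}}{(1-\gamma)^2\epsilon}\right)$$
transitions.

The next result shows that the leading term is optimal. Lower bounds of this form are known (Azar et al., 2013, for the horizon; Weisz et al., 2022, for linear features). We give a short proof for completeness.

**Theorem 3.** Let $\gamma\ge1/2$ and $0<\epsilon\le H/48$. There is a family of MDPs with costs in $[0,1]$ and common features in $\mathbb R^m$ that satisfy Assumptions 1 and 2 with $\zeta=0$, and for which the following holds. Any algorithm that observes at most $m^2H^3/(6336\,\epsilon^2)$ transitions and returns a stationary policy has expected suboptimality at least $2\epsilon$ on some member. This holds even if it can sample transitions from any state-action pair.

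### 5.2 Discussion on the Assumptions

Assumption 1 is stronger than the approximation assumption of Yuan et al. (2023), which bounds a mean-square error along the iterates. In exchange, we need no restart distribution, mismatch or concentrability coefficient, or covariance lower bound. The proof uses Assumption 1 only for $\pi^*$ and for policies that mix $\pi^*$ with a worst action at each state. Linearity for $\pi^*$ alone admits exponential lower bounds (Weisz et al., 2021).

The tolerated error $\zeta$ shrinks polynomially with $H$, because it is incurred at every step of an episode. We have not optimized this dependence.

## 6 Related Work

### 6.1 Technical Contribution and Novelty Compared to Weisz et al. (2023)

Two ingredients adapt ideas of Weisz et al. (2023). Lemma 3 is a discounted, advantage-only version of their admissible-realizability lemma. Zheng (2026) uses a related mixture of extreme actions. Shrinking the parameter set when the data reveal nonlinearity is also their idea, and we implement it with barycentric spanners (Awerbuch and Kleinberg, 2008).

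The differences are as follows.

- **The data enter only through episode sums.** Under every policy, $X(A^*)$ has exponential tails on a scale independent of $H$. Identity (2) is classical in dynamic treatment regimes (Murphy, 2003; Robins, 2004), and advantages play a similar role in Jia et al. (2025). Our optimistic elimination loop follows Jiang et al. (2017) and Du et al. (2021).
- **Rare episodes are repaired in the analysis.** For a wrong $w$, an event of probability $1/H$ can contribute a constant to $J_\pi(g_w)$. A horizon-free learner will not see that event, and clipping the sum destroys the exact low-rank structure. Lemma 4, our main new tool, shows that clipped sums are close to unclipped sums for modified policies and costs. The modified quantities still have low rank.
- **The test does not estimate the low-rank factors.** The true factors are expected feature sums, whose variance can be polynomial in $H$. Condition (6) asks only whether some factorization exists. Lemma 7 shows that this is enough to halve the volume of the parameter set.

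### 6.2 Dependence on the Horizon

**Horizon-free learning.** Jiang and Agarwal (2018) asked whether the number of episodes must grow polynomially with the horizon. It need not for tabular MDPs (Wang et al., 2020; Zhang et al., 2021; Zhou et al., 2026), linear mixture MDPs (Zhou and Gu, 2022), or linear MDPs (Zhang et al., 2024). Each of these settings imposes a model of the transitions.

**Compatible and value-based approximation.** Naskar et al. (2026) obtain an $\tilde O(\epsilon^{-2})$ bound for an exploratory variant of NPG under a conditioning assumption. For linear $q^\pi$-realizability, Mhammedi (2025) gives an oracle-efficient online algorithm, and Ke et al. (2026) give an efficient one for deterministic dynamics. Table 1 lists the bounds closest to ours.

| Work | Linear object | Access | Transitions |
|---|---|---|---|
| Yuan et al. (2023) | Q-function, along iterates | restarts with coverage | $H^7/\epsilon^2$ |
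| Yuan et al. (2023) | advantage, along iterates | restarts with coverage | $H^5/\epsilon^2$ |
| Weisz et al. (2022) | Q-function, all policies | simulator | $m^2H^6/\epsilon^2$ |
| Weisz et al. (2023)† | Q-function, all policies | online | $m^7H^{11}/\epsilon^2$ |
| **Corollary 1** | advantage, all policies | online | $m^7H^3/\epsilon^2$ |
| Kitamura et al. (2023) | cost and transitions | simulator | $m^2H^3/\epsilon^2$ |
| Zhang et al. (2024)† | cost and transitions | online | $m^{11}H^3/\epsilon^2$ |
| **Corollary 2** | their differences across actions | online | $m^2H^3/\epsilon^2$ |

*Table 1: Leading terms, up to logarithms, for costs in $[0,1]$. The first two rows suppress dimension and coverage factors. Rows marked † are finite-horizon results. Weisz et al. (2023) allow a separate parameter at each stage.*

## 7 Conclusion and Discussion

Linear advantages suffice to learn a near-optimal policy with the horizon dependence of evaluating a single policy. Neither a simulator nor linear Q-functions can improve that exponent.

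Three questions remain open here. The first is computational: the optimistic choice and the rank test are nonconvex, and we do not know whether an NPG-type update can attain the same bound. The second is the power of $m$ without Assumption 2, where our leading term has $m^7$ and the lower bound has $m^2$. The third is whether Theorem 1 survives when Assumption 1 is imposed only on log-linear policies.

## References

- A. Agarwal, S. Kakade, J. Lee, G. Mahajan (2021). On the theory of policy gradient methods: Optimality, approximation, and distribution shift. *JMLR*.
- B. Awerbuch, R. Kleinberg (2008). Online linear optimization and adaptive routing. *JCSS*.
- M. Azar, R. Munos, H. Kappen (2013). Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*.
- S. Du et al. (2021). Bilinear classes: A structural framework for provable generalization in RL. *ICML*.
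- Z. Jia, A. Rakhlin, T. Xie (2025). Do we need to verify step by step? Rethinking process supervision from a theoretical perspective. *ICML*.
- N. Jiang, A. Agarwal (2018). Open problem: The dependence of sample complexity lower bounds on planning horizon. *COLT*.
- N. Jiang, A. Krishnamurthy, A. Agarwal, J. Langford, R. Schapire (2017). Contextual decision processes with low Bellman rank are PAC-learnable. *ICML*.
- C. Jin, Z. Yang, Z. Wang, M. Jordan (2020). Provably efficient reinforcement learning with linear function approximation. *COLT*.
- S. Kakade (2001). A natural policy gradient. *NeurIPS*.
- S. Kakade, J. Langford (2002). Approximately optimal approximate reinforcement learning. *ICML*.
- Y. Ke, Z. Zhang, R. Wang (2026). Frozen policy iteration: Computationally efficient RL under linear $Q^\pi$ realizability for deterministic dynamics. arXiv:2603.00716.
- T. Kitamura et al. (2023). Regularization and variance-weighted regression achieves minimax optimality in linear MDPs: Theory and practice. *ICML*.
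- Z. Mhammedi (2025). Sample and oracle efficient reinforcement learning for MDPs with linearly-realizable value functions. *COLT*.
- S. Murphy (2003). Optimal dynamic treatment regimes. *JRSS B*.
- A. Naskar et al. (2026). Beyond uniform Fisher non-degeneracy: Exploratory compatible regression for policy optimization. arXiv:2612.38297.
- J. Robins (2004). Optimal structural nested models for optimal sequential decisions. *Second Seattle Symposium in Biostatistics*.
- R. Sutton, D. McAllester, S. Singh, Y. Mansour (2000). Policy gradient methods for reinforcement learning with function approximation. *NeurIPS*.
- R. Wang, S. Du, L. Yang, S. Kakade (2020). Is long horizon RL more difficult than short horizon RL? *NeurIPS*.
- G. Weisz, P. Amortila, Cs. Szepesvári (2021). Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. *ALT*.
- G. Weisz, A. György, T. Kozuno, Cs. Szepesvári (2022). Confident approximate policy iteration for efficient local planning in $q^\pi$-realizable MDPs. *NeurIPS*.
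- G. Weisz, A. György, Cs. Szepesvári (2023). Online RL in linearly $q^\pi$-realizable MDPs is as easy as in linear MDPs if you learn what to ignore. *NeurIPS*.
- R. Yuan, S. Du, R. Gower, A. Lazaric, L. Xiao (2023). Linear convergence of natural policy gradient methods with log-linear policies. *ICLR*.
- Z. Zhang, X. Ji, S. Du (2021). Is reinforcement learning more difficult than bandits? A near-optimal algorithm escaping the curse of horizon. *COLT*.
- Z. Zhang, J. Lee, Y. Chen, S. Du (2024). Horizon-free regret for linear Markov decision processes. *ICLR*.
- Z. Zheng (2026). Computationally efficient offline policy optimization with all-policy linear realizability. arXiv:2611.11423.
- D. Zhou, Q. Gu (2022). Computationally efficient horizon-free reinforcement learning for linear mixture MDPs. *NeurIPS*.
- R. Zhou, Z. Zhang, M. Fazel, S. Du (2026). Asymptotically optimal regret for reinforcement learning without horizon dependence. arXiv:2607.19854.

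## Appendix A Standard Reinforcement Learning Results

**Lemma 1 (Performance difference; Kakade and Langford, 2002).** For every cost $f$, every $U:\mathcal S\to\mathbb R$ and every history-dependent policy $\pi$,
$$J_\pi(f)=\langle\rho,U\rangle+J_\pi(f+\gamma\mathcal PU-U).$$

*Proof.* The sum $J_\pi(\gamma\mathcal PU-U)=\sum_t\mathbb E[\gamma^{t+1}U(s_{t+1})-\gamma^tU(s_t)]$, taken along the unterminated chain, telescopes to $-\langle\rho,U\rangle$. ∎

Taking $f=c$ and $U=V^*$ gives (2). With (1), it also shows that $X(A^*)$ has mean at most $1$ from every initial state.

**Lemma 2 (Khasminskii-type tail bound).** Let $\pi$ be stationary and let $f\in\{c,A^*\}$. For all $x\ge0$,
$$\Pr\nolimits_\pi(X(f)>x)\le2^{1-x/3},\qquad \mathbb E_\pi(X(f)-x)_+\le9\cdot2^{-x/3}.$$

*Proof.* From any state, the running sum exceeds $2$ with probability at most $1/2$, by Markov's inequality. When it first does so, it is at most $3$. The strong Markov property then gives $\Pr(X(f)>3k)\le2^{-k}$ for integers $k$. This implies the first bound, and integration gives the second. ∎

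## Appendix B Algorithm

Set $\kappa=m$ in **Variant I** and $\kappa=1$ in **Variant II**. For an absolute constant $C_0$, define
$$\iota=\lceil C_0\log(2mHT/\delta)\rceil,\qquad D=\kappa m\iota,\qquad \alpha=\frac1{H\sqrt T},\qquad R=20H^2\sqrt{mT},$$
$$\beta(n)=\kappa\iota^3\left(\sqrt{\frac Dn}+\frac{mD^{4.5}}n\right).$$
The proofs take logarithms of finitely many fixed polynomials in $m,H,T,1/\delta,\iota$. We choose $C_0$ so that each such logarithm is at most $\iota/100$ and $\iota\ge10^4$.

**Algorithm 1.** Set $\mathcal W=\mathcal B$. Repeat the following phase, and halt as soon as $T$ episodes have been run.

1. For $j=1,\dots,D$:
   - Choose $(w_j,v_j)\in\mathcal W\times[0,1]$ minimizing $v$ subject to (3) and (4).
   - Run $\pi_{w_j}$ until the average of $X(c)$ over the $n$ episodes of this round exceeds $v_j+\beta(n)$.
2. In Variant I, delete from $\mathcal W$ every vector that fails the rank test (6).

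The set $\mathcal W$ remains compact, because (5) is continuous and the factors in (6) range over a compact set. The minimum is therefore attained whenever there is a feasible pair. If there is none, the algorithm acts arbitrarily. This does not happen on the event of Lemma 5.

## Appendix C Proof of Section 4

Assumption 1 gives, for all $\pi,s,a,a'$,
$$\bigl|Q_{s,a}(\pi)-Q_{s,a'}(\pi)-(\phi_{s,a}-\phi_{s,a'})^\top w(\pi)\bigr|\le2\zeta. \tag{7}$$
Hence $\|w(\pi)\|\le1+2\zeta\le2$. Let $w^*=w(\pi^*)/(1+2\zeta)$. Then
$$w^*\in\mathcal B,\qquad |g_{w^*}-A^*|\le4\zeta. \tag{8}$$

By John's theorem, we can choose coordinates in which $\|w\|\le\|w\|_2\le\sqrt m\,\|w\|$. Feature differences at a state then have Euclidean norm at most $1$. Define
$$\bar\phi_{s,a}=\phi_{s,a}-\phi_{s,\pi^*(s)},\qquad \psi(\pi)=J_\pi(\bar\phi),$$
so that $\|\psi(\pi)\|_2\le H$.

### C.1 The State Cost Lemma

**Lemma 3.** Let $\alpha'>0$. Suppose that $b:\mathcal S\to[0,1]$ vanishes wherever $\max_aA^*(s,a)<\alpha'$. Then there are $b_0\in[0,H]$ and $z$ with $\|z\|\le4H/\alpha'$ such that, for every history-dependent $\pi$,
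$$\bigl|J_\pi(b)-b_0-\langle\psi(\pi),z\rangle\bigr|\le4\zeta H^2/\alpha'.$$

*Proof.* Let $U$ be the value function of $\pi^*$ for the cost $b$, so $0\le U\le H$. Put $\lambda=\alpha'/H$ and
$$V'=V^*+\lambda U,\qquad Q'=c+\gamma\mathcal PV'=Q^*+\lambda\gamma\mathcal PU.$$
We first show that $Q'$ is the Q-function of a stationary policy. The Bellman equation for $U$ gives
$$Q'(s,\pi^*(s))=V'(s)-\lambda b(s).$$
This equals $V'(s)$ if $b(s)=0$. If $b(s)>0$, an action maximizing $A^*(s,\cdot)$ has $Q'(s,a)\ge V^*(s)+\alpha'\ge V'(s)$. In either case, some action distribution $\pi'_s$ averages $Q'(s,\cdot)$ to $V'(s)$. Thus $V'$ solves the Bellman equation of $\pi'$, and $Q'=Q(\pi')$.

Let $z=(w(\pi')-w(\pi^*))/\lambda$, so $\|z\|\le4/\lambda$. Subtracting the two instances of (7) gives
$$\bigl|\gamma\mathcal PU(s,a)-\gamma\mathcal PU(s,\pi^*(s))-\bar\phi_{s,a}^\top z\bigr|\le4\zeta/\lambda.$$
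The difference of the first two terms is $b(s)+\gamma\mathcal PU(s,a)-U(s)$. Lemma 1 now gives the claim with $b_0=\langle\rho,U\rangle$. ∎

### C.2 The Repair Lemma

This lemma uses no features, and its bound does not involve $H$.

**Lemma 4.** Let $\pi_1,\dots,\pi_D$ be stationary policies, let $f_1,\dots,f_D:\mathcal S\times\mathcal A\to[0,1]$, and let $B\ge1$. Suppose that
$$\Pr\nolimits_{\pi_i}(X(f_j)>B)\le p_i\qquad\text{for all }i\le j.$$
Then there are history-dependent policies $\tilde\pi_i$ and functions $b_j:\mathcal S\to[0,1]$ such that, for every $h:\mathcal S\to[0,1]$ and all $i\le j$,
$$\Bigl|\mathbb E_{\pi_i}\min\{B,X(hf_j)\}-J_{\tilde\pi_i}\bigl(h\,(f_j-b_j)\bigr)\Bigr|\le18BD^4p_i.$$

*Proof.* Let $\mathcal E_i$ be the event that $X(f_j)>B$ for some $j\ge i$. Define
$$S_i=\Bigl\{s:\Pr\nolimits_{\pi_i}(\mathcal E_i\mid s_0=s)\le\frac1{2D}\Bigr\},\qquad G_j=S_1\cup\dots\cup S_j,$$
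with $G_0=\emptyset$. Consider the auxiliary cost
$$F(s,a)=\sum_{j=1}^D\mathbf 1\{s\in G_j\}f_j(s,a).$$
Let $\pi^0$ be a deterministic stationary optimal policy for $F$. Let $W<\infty$ be the maximum over states of its value for $F$.

*Step 1: $W\le4BD^2$.* From any state, consider the following strategy. Act arbitrarily until $G_D$ is reached, which costs nothing. Afterwards follow $\pi_i$, where $i$ is the smallest index such that $S_i$ has been visited so far.

Call an interval on which this index is constant a *leg*. There are at most $D$ legs. A leg with index $i$ starts in $S_i$ and avoids $G_{i-1}$, so $F\le\sum_{j\ge i}f_j$ along it. Say that the leg *fails* once its running sum of some $f_j$ with $j\ge i$ exceeds $B$. After the first failure, switch permanently to $\pi^0$.

Before the switch, each leg costs at most $D(B+1)\le2BD$. Each leg is an initial segment of an episode of $\pi_i$ started in $S_i$, so it fails with conditional probability at most $1/(2D)$. The strategy therefore has expected cost at most $2BD^2+W/2$. Since $\pi^0$ is optimal, $W\le2BD^2+W/2$.

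*Step 2: construction.* Put
$$b_j(s)=\mathbf 1\{s\notin G_j\}\,f_j(s,\pi^0(s)).$$
Let $\tau_i$ be the first time $t<L$ at which $s_t\notin S_i$, or at which $\sum_{t'<t}f_j(s_{t'},a_{t'})>B$ for some $j\ge i$. Set $\tau_i=\infty$ if there is no such time. The policy $\tilde\pi_i$ follows $\pi_i$ before $\tau_i$ and follows $\pi^0$ from $\tau_i$ on.

Fix $j\ge i$. Before $\tau_i$, the state lies in $S_i\subseteq G_j$, where $b_j=0$. The sum of $h(f_j-b_j)$ over these steps lies in $[0,B+1]$. From $\tau_i$ on, actions follow $\pi^0$, so
$$h\,(f_j-b_j)=h\,\mathbf 1\{s\in G_j\}f_j\in[0,F].$$
The conditional expectation of the remaining sum thus lies in $[0,W]$.

*Step 3: comparison.* Let $\mathcal E_i'$ be the event that an episode of $\pi_i$ visits a state outside $S_i$. By the strong Markov property and $f_j\ge0$,
$$\frac{\Pr_{\pi_i}(\mathcal E_i')}{2D}\le\Pr\nolimits_{\pi_i}(\mathcal E_i)\le Dp_i.$$
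Hence $\mathcal E_i\cup\mathcal E_i'$ has probability at most $3D^2p_i$. This event contains $\{\tau_i<\infty\}$.

Couple the episodes of $\pi_i$ and $\tilde\pi_i$ until $\tau_i$. Outside $\mathcal E_i\cup\mathcal E_i'$, the two random sums in the statement are equal. By Step 2, their expectations differ by at most $3D^2p_i(B+1+W)\le18BD^4p_i$. ∎

### C.3 The High-Probability Event

For a vector $e=(e_i)$ indexed by completed rounds of one phase, let
$$|e|_\beta=\Bigl(\sum_i e_i^2/\beta_i^2\Bigr)^{1/2}.$$
For a triangular array $(e_{ij})_{i\le j}$, let $|e|_\beta$ be the largest such norm among its columns. There are at most $D$ rounds in a phase, so the definition of $\beta$ gives
$$|e|_\beta\le\frac{x}{\kappa\iota^3}\qquad\text{if }\ |e_i|\le x\max\Bigl\{\frac1{\sqrt T},\frac{mD^4}{N_i}\Bigr\}\ \text{ for all }i. \tag{9}$$

Set $B=\iota+2$. Let $\mathcal H$ be the set of weights (5) in Variant I. In Variant II, let $\mathcal H$ contain only the constant function $1$.

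**Lemma 5.** In either variant, the following hold in all phases with probability at least $1-\delta$.

(a) Every episode that is run has $L\le H\iota$, $X(c)\le\iota/2$ and $X(A^*)\le\iota/2$.

(b) For $f\in\{c,A^*\}$, we have $\bigl|(\hat J_i(f)-J_{\pi_i}(f))_i\bigr|_\beta\le1/32$. Moreover, after any number $n$ of episodes of round $i$, their average cost is within $\beta(n)$ of $V_\rho(\pi_i)$.

(c) If $w\in\mathcal B$ has $X(g_w)\le\iota$ on all episodes of a completed round $i$, then $\Pr_{\pi_i}(X(g_w)>B)\le m\iota/N_i$.

(d) For all $w\in\mathcal B$ and $h\in\mathcal H$, the differences between the round averages of $\min\{B,X(hg_w)\}$ and their expectations form a vector with $|\cdot|_\beta\le1/(32\kappa)$.

*Proof.* We allow failure probability $\delta/4$ for each part, and use (a) in the other three. The ball $\mathcal B$ has an $\eta$-net of size at most $(3/\eta)^m$. For the radii below, this is at most $e^{m\iota/100}$.

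(a) Use Lemma 2, the bound $\Pr(L>H\iota)\le e^{1-\iota}$, and a union bound over $T$ episodes.

For (b) and (d), fix a phase and a function $Z\in[0,B]$ of an episode. Let $e_{i,n}$ be the error of its average over the first $n$ episodes of round $i$. By Lemma 8, with probability at least $1-e^{-D}$,
$$\sum_i\max_n\,n\,e_{i,n}^2\le4\iota^3D,\qquad\text{and hence}\qquad\bigl|(e_{i,N_i})_i\bigr|_\beta\le\frac2{\kappa\iota^{3/2}}. \tag{10}$$

(b) Apply (10) to $Z=\min\{B,X(f)\}$ in each of at most $T$ phases. By (a), clipping does not change the observed values. By Lemma 2, it changes the mean by at most $1/\sqrt T$. Both claims follow from (9) and (10).

(c) Take a net of radius $1/(H\iota)$. Fix a round, a number $n\le T$ and a net point $w'$ with
$$\Pr\nolimits_{\pi_i}(X(g_{w'})>\iota+1)>\frac{m\iota}{2n}.$$
The chance that the first $n$ episodes all have $X(g_{w'})\le\iota+1$ is at most $e^{-m\iota/2}$. A union bound excludes all such events.

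Now let $w$ be as in (c), with nearest net point $w'$. On episodes of length at most $H\iota$, we have $|X(g_w)-X(g_{w'})|\le1$. Thus $X(g_{w'})\le\iota+1$ on all $N_i$ episodes of the round, and
$$\Pr\nolimits_{\pi_i}(X(g_w)>\iota+2)\le\frac{m\iota}{2N_i}+e^{1-\iota}\le\frac{m\iota}{N_i}.$$

(d) Take a net of radius $\eta=\alpha/(4mH\sqrt T)$ for $w$ and for each parameter of $h$. In either variant there are at most $e^{D/50}$ combinations. Apply (10) to all of them, in all phases.

Moving every parameter by at most $\eta$ changes $h$ by at most $m\eta/\alpha$, and changes $hg_w$ by at most $2m\eta/\alpha$. By (a) and $\mathbb EL=H$, the round average and the expectation together change by at most $\iota/\sqrt T$. By (9) and (10), the norm is at most $2/(\kappa\iota^{3/2})+1/(\kappa\iota^2)\le1/(32\kappa)$. ∎

We work on this event from now on.

### C.4 The True Parameter Is Never Removed

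**Lemma 6.**

(i) The pair $(w^*,V^*_\rho)$ satisfies (3) and (4) in every round.

(ii) For every completed phase, there are policies $\tilde\pi_i$ and functions $b_j:\mathcal S\to[0,1]$ such that, for all $h\in\mathcal H$,
$$\Bigl|\Bigl(\hat J_i(hg_j)-J_{\tilde\pi_i}\bigl(h(g_j-b_j)\bigr)\Bigr)_{i\le j}\Bigr|_\beta\le\frac1{20\kappa}.$$

(iii) In Variant I, $w^*$ passes every rank test.

*Proof.* (i) By (8) and Lemma 5(a), every observed episode has
$$|X(g_{w^*})-X(A^*)|\le4\zeta H\iota\le\iota/(2T).$$
Together with $X(A^*)\le\iota/2$, this gives (3). By (2),
$$\hat J_i(c-g_{w^*})-V^*_\rho=(\hat J_i-J_{\pi_i})(c)-(\hat J_i-J_{\pi_i})(A^*)+\hat J_i(A^*-g_{w^*}).$$
By Lemma 5(b) and (9), this vector has norm at most $1/32+1/32+\iota^{-2}\le1/8$, which is (4).

(ii) For $i<j$, constraint (3) gives $X(g_j)\le\iota$ on the episodes of round $i$. For $i=j$, we have $X(g_j)=0$. Thus $\hat J_i(hg_j)$ is the round average of $\min\{B,X(hg_j)\}$ whenever $i\le j$.

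By Lemma 5(c), Lemma 4 applies with $f_j=g_j$ and $p_i=m\iota/N_i$. Its error is at most $36\iota^2mD^4/N_i$ per entry. By Lemma 5(d) and (9), the total norm is at most $1/(32\kappa)+36/(\kappa\iota)\le1/(20\kappa)$.

(iii) Put $b_j^*(s)=g_j(s,\pi^*(s))\in[0,1]$. Since $g_j=\bar\phi^\top w_j+b_j^*$,
$$J_{\tilde\pi_i}\bigl(h(g_j-b_j)\bigr)=\langle J_{\tilde\pi_i}(h\bar\phi),w_j\rangle+J_{\tilde\pi_i}(hb_j^*)-J_{\tilde\pi_i}(hb_j). \tag{11}$$
Let $h=h[w^*;u_2,\dots,u_m]$. If $h(s)>0$, then $r_{w^*}(s)>\alpha$, so (8) gives $\max_aA^*(s,a)\ge\alpha-4\zeta\ge\alpha/2$. Lemma 3 therefore applies to $hb_j^*$ and $hb_j$ with $\alpha'=\alpha/2$.

Subtracting the two representations gives a vector $z_j$ with $\|z_j\|\le16H^2\sqrt T$ and a scalar $t_j$ with $|t_j|\le H$. Set
$$x_i=\bigl(J_{\tilde\pi_i}(h\bar\phi),\ \psi(\tilde\pi_i),\ 1\bigr),\qquad y_j=(w_j,\ z_j,\ t_j).$$
These vectors lie in $\mathbb R^{2m+1}$ and have Euclidean norm at most $R$. Expression (11) differs from $\langle x_i,y_j\rangle$ by at most $16\zeta H^2/\alpha\le2/\sqrt T$. By (ii) and (9), the error norm in (6) is at most $1/(20m)+2/(m\iota^3)\le1/(16m)$. ∎

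In particular, $w^*\in\mathcal W$ throughout, and $v_j\le V^*_\rho$ in every round.

### C.5 Every Completed Phase Halves the Volume

Define
$$\mathrm{vol}(\mathcal W)=\max\bigl\{|\det(u_1,\dots,u_m)|:\ u_l\in\mathcal W\cup\alpha\mathcal B\bigr\}.$$
This always lies between $\alpha^m\mathrm{vol}(\mathcal B)$ and $\mathrm{vol}(\mathcal B)$.

For a completed phase, let $e_{ij}=(\hat J_i(c-g_j)-v_j)/\beta_i$. Constraint (4), the stopping rule and $\hat J_j(g_j)=0$ give
$$\sum_{i<j}e_{ij}^2\le\frac1{64},\qquad e_{jj}>1. \tag{12}$$

**Lemma 7.** If a completed phase of Variant I replaces $\mathcal W$ by $\mathcal W'$, then $\mathrm{vol}(\mathcal W')\le\mathrm{vol}(\mathcal W)/2$.

*Proof.* Suppose not. Choose $u_1,\dots,u_m\in\mathcal W'\cup\alpha\mathcal B$ with $|\det(u_1,\dots,u_m)|>\mathrm{vol}(\mathcal W)/2$. By Cramer's rule, each $w_j\in\mathcal W$ is a linear combination of the $u_l$ with coefficients in $[-2,2]$. Writing $\sigma(s)=\sum_l(r_{u_l}(s)-\alpha)_+$, we obtain
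$$g_j(s,a)\le2\sum_lr_{u_l}(s)\le2m\,(\alpha+\sigma(s)).$$

Let $h_l$ be the weight (5) with $u_l$ placed first. Then $1-\sum_lh_l=\alpha/(\alpha+\sigma)$, so
$$0\le g_j-\sum_lh_lg_j\le2m\alpha.$$
By Lemma 5(a), this remainder contributes at most $2m\iota/\sqrt T$ to $\hat J_i(g_j)$. By (9), its norm is at most $2/\iota^2\le1/16$.

If $u_l\in\mathcal W'$, then $u_l$ passed the test, which provides factors $x_i^l,y_j^l$ for the weight $h_l$. If $u_l\in\alpha\mathcal B$, then $h_l=0$, and we take zero factors. Define
$$x_i=\beta_i^{-1}\bigl(\hat J_i(c),\,1,\,-x_i^1,\dots,-x_i^m\bigr),\qquad y_j=\bigl(1,\,-v_j,\,y_j^1,\dots,y_j^m\bigr).$$
Their dimension is $d=m(2m+1)+2\le5m^2$, and their norms are at most $R'=\sqrt T(\iota+1+\sqrt m\,R)$. By the triangle inequality,
$$\Bigl(\sum_{i\le j}(e_{ij}-\langle x_i,y_j\rangle)^2\Bigr)^{1/2}\le m\cdot\frac1{16m}+\frac1{16}=\frac18.$$
With (12), Lemma 9 gives $D\le5m^2\log_2(1+16DR'^4)<m^2\iota=D$, a contradiction. ∎

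### C.6 Proof of Theorem 1

By Lemma 7, at most $m\log_2(1/\alpha)$ phases are completed. The total number of rounds $K$ therefore satisfies
$$K\le D\bigl(1+m\log_2(1/\alpha)\bigr)\le m^3\iota^2.$$

For $n\ge1$, episode $n+1$ of round $j$ is run only if the average cost after $n$ episodes is at most $v_j+\beta(n)$. Since $v_j\le V^*_\rho$, Lemma 5(b) then gives
$$V_\rho(\pi_j)-V^*_\rho\le2\beta(n). \tag{13}$$
A round of $N$ episodes thus has regret at most
$$1+\sum_{n=1}^{N-1}2\beta(n)\le4\kappa\iota^3\sqrt{DN}+\kappa\iota^4mD^{4.5}.$$
Summing over rounds and using the Cauchy–Schwarz inequality,
$$\mathrm{Reg}(T)\le4\kappa\iota^3\sqrt{DKT}+\kappa\iota^4mD^{4.5}K. \tag{14}$$
Substitute $\kappa=m$, $D=m^2\iota$ and $K\le m^3\iota^2$. ∎

### C.7 Proof of Corollary 1

The cost $c/H$ satisfies (1), and its approximation error is $\zeta/H\le1/(8H^3T)$. The longest round has $N\ge T/K$ episodes, and $N\ge2$ for our choice of $T$. By (13), its policy has normalized suboptimality at most
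$$2\beta(N-1)\le4\beta(T/K)=4\kappa\iota^3\left(\sqrt{\frac{DK}T}+\frac{mD^{4.5}K}T\right). \tag{15}$$
This is $\tilde O(m^{3.5}/\sqrt T+m^{14}/T)$, which is at most $\epsilon/H$ for the stated $T$. By Lemma 5(a), at most $TH\iota$ transitions are observed. ∎

## Appendix D Proof of Section 5

### D.1 Proof of Theorem 2 and Corollary 2

Under Assumption 2, the representation in Lemma 3 is exact for every $b:\mathcal S\to[0,1]$. To see this, let $U$ be the value of $\pi^*$ for the cost $b$, and let $z=\gamma\sum_{s'}\mu(s')U(s')$. Then
$$b+\gamma\mathcal PU-U=\bar\phi^\top z,\qquad\|z\|\le H.$$
Lemma 1 gives $J_\pi(b)=\langle\rho,U\rangle+\langle\psi(\pi),z\rangle$.

Suppose that the first phase of Variant II is completed. Apply this representation in (11) with $h=1$. It gives
$$J_{\tilde\pi_i}(g_j-b_j)=\langle\psi(\tilde\pi_i),w_j+z_j\rangle+t_j,\qquad\|z_j\|\le2H,\quad|t_j|\le H.$$
Define vectors in $\mathbb R^{m+3}$ by
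$$x_i=\beta_i^{-1}\bigl(\hat J_i(c),\,1,\,-\psi(\tilde\pi_i),\,-1\bigr),\qquad y_j=(1,\,-v_j,\,w_j+z_j,\,t_j).$$
Their norms are at most the quantity $R'$ from Lemma 7. By Lemma 6(ii), $\sum_{i\le j}(e_{ij}-\langle x_i,y_j\rangle)^2\le1/400$. With (12), Lemma 9 gives
$$D\le4m\log_2(1+16DR'^4)<m\iota=D,$$
a contradiction.

Hence $K\le D=m\iota$. The derivations of (14) and (15) apply unchanged with $\kappa=1$. The first gives Theorem 2. The second gives normalized suboptimality $\tilde O(m/\sqrt T+m^{6.5}/T)$, and Corollary 2 follows as in Appendix C.7. ∎

### D.2 Proof of Theorem 3

Let $\Delta=12\epsilon/(mH)\le1/(4m)$. The family is indexed by $\sigma\in\{\pm1\}^m$, and the action set is $\{\pm1\}^m$. There is an initial state $o$ of cost $0$, and there are two absorbing states of costs $1$ and $0$.

Put $q_\sigma(a)=1/2+\Delta\langle a,\sigma\rangle\in[1/4,3/4]$. From $o$, action $a$ leads to these three states with respective probabilities
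$$\gamma,\qquad(1-\gamma)\,q_\sigma(a),\qquad(1-\gamma)(1-q_\sigma(a)).$$
Set $\phi_{o,a}=a$, with zero features elsewhere. Assumption 2 holds. Since costs do not depend on the action, Assumption 1 holds with $\zeta=0$. Adding the three state indicators to the features makes this a linear MDP, so the bound also applies to linear Q-functions in dimension $m+3$.

The Bellman equation gives $V_o(\pi)=\frac{\gamma H}{1+\gamma}\,\mathbb E_{a\sim\pi_o}q_\sigma(a)$. Let $\hat a$ be an action drawn from the returned policy at $o$. Since $\gamma\ge1/2$, the expected suboptimality is at least
$$\frac{2H\Delta}3\sum_{l=1}^m\Pr\nolimits_\sigma(\hat a_l=\sigma_l).$$

If $\sigma$ and $\sigma'$ differ in one coordinate, the KL divergence between the laws of one transition is at most
$$(1-\gamma)\frac{(2\Delta)^2}{3/16}\le\frac{22\Delta^2}H.$$
The sample budget equals $H/(44\Delta^2)$. The chain rule and Pinsker's inequality therefore bound the total variation between the two laws of $\hat a$ by $1/2$.

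Pair each $\sigma$ with its flip in coordinate $l$. It follows that the average of $\Pr_\sigma(\hat a_l=\sigma_l)$ over $\sigma$ is at least $1/4$. The average suboptimality is thus at least $H\Delta m/6=2\epsilon$. ∎

## Appendix E Standard Concentration and Linear Algebra Results

**Lemma 8.** Fix a phase and a function $Z\in[0,B]$ of an episode. Let $e_{i,n}$ be its average over the first $n$ episodes of round $i$, minus $\mathbb E_{\pi_i}Z$. With probability at least $1-e^{-D}$,
$$\sum_i\max_n\,n\,e_{i,n}^2\le B^2D\,(1+\log3T).$$

*Proof.* Extend each round that is started to $T$ episodes, independent given the past. Let $Y_i=\max_{n\le T}ne_{i,n}^2/B^2$, with $Y_i=0$ for rounds that are not started.

Conditionally on the past, Hoeffding's inequality gives $\Pr(ne_{i,n}^2/B^2\ge y)\le2e^{-2y}$. Integrating yields $\mathbb E\exp(ne_{i,n}^2/B^2)\le3$, so $\mathbb E[e^{Y_i}\mid\text{past}]\le3T$. Hence $\mathbb E\exp(\sum_iY_i)\le(3T)^D$, and Markov's inequality gives the claim. ∎

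**Lemma 9 (Elliptical potential).** Let $x_1,\dots,x_D,y_1,\dots,y_D\in\mathbb R^d$ have Euclidean norm at most $R'$. Suppose that numbers $e_{ij}$ satisfy, for every $j$,
$$e_{jj}\ge1,\qquad\sum_{i<j}e_{ij}^2\le\frac1{64},\qquad\sum_{i\le j}(e_{ij}-\langle x_i,y_j\rangle)^2\le\frac1{64}.$$
Then $D\le d\log_2(1+16DR'^4)$.

*Proof.* Let $\Lambda_j=I/(16R'^2)+\sum_{i<j}x_ix_i^\top$. The hypotheses give $y_j^\top\Lambda_jy_j\le1/16+1/16$ and $\langle x_j,y_j\rangle\ge7/8$. By the Cauchy–Schwarz inequality, $x_j^\top\Lambda_j^{-1}x_j\ge1$, so $\det\Lambda_{j+1}\ge2\det\Lambda_j$.

Every eigenvalue of $\Lambda_{D+1}$ is at most $1/(16R'^2)+DR'^2$. Therefore
$$2^D\le\frac{\det\Lambda_{D+1}}{\det\Lambda_1}\le(1+16DR'^4)^d.\qquad∎$$
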